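# A short proof that two variable substitution never weakens bounds propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equation in two variables can be used to substitute one of them out of a linear integer equation, inequality or disequation. Harvey and Stuckey showed that, if the two variable equation is kept, this never weakens the standard bounds propagation rules. Their proof compares rounded bounds in a long case analysis. We prove the same theorem in a few lines by examining only the final domain. At that domain, resetting one coordinate turns every support for the substituted constraint into a support for the original one. The argument treats all three kinds of constraint together, and allows arbitrary coefficients and domains with holes. It also gives the corresponding theorem for domain propagation, and a short proof of their characterization of when domain propagation can gain from substitution, with one condition corrected.

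**Keywords:** Bounds propagation, domain propagation, linear integer constraints, substitution

## 1. Introduction

What a propagation solver deduces depends on how its constraints are written. Take $x_1+x_2\le 3\wedge x_1=x_2$, with both variables in $[0..3]$. Neither constraint removes a value. If we use the equation to rewrite the inequality as $2x_2\le 3$, both domains shrink to $[0..1]$. A solver that rewrites constraints in this way needs a guarantee that it never loses information.

Harvey and Stuckey [4, Theorem 5] give this guarantee for bounds propagation, and build their solver on it. Their proof, the only earlier one we know, follows the two computations step by step. It compares the rounded bounds of the substituted variable, of its replacement and of the other variables, dividing further by the signs of coefficients. This takes several pages for inequalities, and the other two kinds of constraint are only indicated.

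Our ingredients are known. Bounds consistency is defined through real solutions in [4], and is called bounds($\mathcal R$) consistency by Choi et al. [2]. Describing the result of propagation by conditions on its final bounds is standard; see Bordeaux et al. [1]. The fact that a two variable equation matches up the bounds of its variables is Lemma 3 of [4], and appears in more general form in [2, Proposition 19] and in the work of Schulte and Stuckey on endpoint relevance [5]. Resetting one coordinate of a solution is the idea behind the proof for *domain* propagation in [4, Theorem 3]. Schulte and Tack [6] transport propagators through injective maps of individual variables, whereas substitution may merge two terms of a constraint.

What we add is the observation that the resetting argument also works for the *real* supports of the final domain, and that this replaces the whole calculation. We prove every fact that we use. The paper provides:

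- A short proof that substitution by a two variable equation, which is itself retained, never weakens bounds propagation (Theorem 2, our main result) or domain propagation (Theorem 1).
- A short proof of the characterization in [4, Theorem 4] of when domain propagation is unaffected, after a necessary change to one of its conditions (Theorem 3).

Section 2 defines the solvers and identifies their fixpoints. Section 3 gives the results on substitution, and Section 4 concludes. The appendix proves Theorem 3, on which nothing else depends.

## 2. Propagation and Supports

A *primitive constraint* over $x_1,\ldots,x_n$ has the form $\sum_i a_ix_i \text{ op } d$, where the $a_i$ and $d$ are integers and $\text{op}\in\{=,\le,\ne\}$. Its variables, $vars(c)$, are those with nonzero coefficient. A *constraint* $C$ is a conjunction of primitive constraints.

A *domain* $D$ assigns a finite set of integers $D(x_i)$ to each variable. We write $E\sqsubseteq D$ if $E(x_i)\subseteq D(x_i)$ for all $i$. A domain is *false* if one of its sets is empty. All false domains signal failure, and we identify them with a single least domain $\bot$.

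Let $D\ne\bot$. The *bounds* of $x_i$ are $\min D(x_i)$ and $\max D(x_i)$, and $box(D)$ is the product of the real intervals $[\min D(x_i),\max D(x_i)]$. Consider a solution $\theta$ of a primitive constraint $c$ with $\theta(x_i)=v$. It is a *real support* of $x_i=v$ for $c$ if $\theta\in box(D)$. It is a *domain support* if $\theta\in D$, that is, if $\theta(x_l)\in D(x_l)$ for all $l$. We say that

- $D$ is *domain consistent* with $c$ if every value of every variable has a domain support;
- $D$ is *bounds consistent* with $c$ if every bound of every variable has a real support.

We count $\bot$ as consistent in both senses. If $vars(c)$ is nonempty it is enough to check the variables in $vars(c)$, since the others can be changed freely in any support.

The domain propagator $dc(c,D)$ deletes the values that have no domain support. To define the bounds propagator, let $x_i\in vars(c)$. As the variables range over $box(D)$, the expression $d-\sum_{l\ne i}a_lx_l$ ranges over a real interval $[m_i,M_i]$, whose ends are attained at corners of the box. Then $bc(c,D)$ deletes $v$ from $D(x_i)$ when

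- op is $=$ and $a_iv\notin[m_i,M_i]$;
- op is $\le$ and $a_iv>M_i$; or
- op is $\ne$, $v$ is a bound of $x_i$, and $m_i=M_i=a_iv$.

These are the rules of [4] with denominators cleared. The rounding disappears because, for an integer $v$, the conditions $v\le\lfloor r\rfloor$ and $v\le r$ are the same, and likewise for ceilings.

We make two conventions of [4] explicit. First, a newly computed range is intersected with the current domain. (A solver that stores only ranges is a special case, as the rules preserve ranges.) Second, a constraint with no variables leaves $D$ unchanged if it is true, and gives $\bot$ otherwise.

The solvers $dsolv(C,D)$ and $bsolv(C,D)$ start from $D$ and apply $dc$ and $bc$ respectively, for all $c\in C$, until nothing changes. The following description of their output is standard.

**LEMMA 1** *The domain $bsolv(C,D)$ is the greatest $E\sqsubseteq D$ that is bounds consistent with every $c\in C$. The same holds for $dsolv$ and domain consistency.*

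**Proof:** The propagators are monotone, since a value deleted from a domain is also deleted from any smaller domain containing it. Domains are finite, so each solver stops at the greatest common fixpoint below $D$. It remains to see that the fixpoints are the consistent domains. This holds by definition for $dc$, and for constraints with no variables.

For $bc$, a value $v\in D(x_i)$ has a real support exactly when $a_iv \text{ op } r$ for some $r\in[m_i,M_i]$. Hence a bound is deleted exactly when it has no real support. If neither bound is deleted then no value is: for $=$ and $\le$ the rule keeps the values in an interval, and for $\ne$ it only deletes bounds. ■

## 3. Substitution Using a Two Variable Equation

*Definition 1.* Let $c_1\equiv\sum_i a_ix_i \text{ op } d$ be any primitive constraint. Let $c_2\equiv b_jx_j+b_kx_k=e$, where $j\ne k$ and $b_j,b_k\ne0$. We can write $c_2$ as $x_j=f(x_k)$, where
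$$f(t)=(e-b_kt)/b_j$$
is an affine bijection of the reals. The constraint $c_3=subs(c_1,x_j,c_2)$ is obtained from $c_1$ by replacing $x_j$ with $f(x_k)$, collecting terms, and multiplying by $|b_j|$.

We keep this notation from now on. For a real valuation $\theta$, let $\theta^*$ be $\theta$ with the value of $x_j$ reset to $f(\theta(x_k))$. By the definition of $c_3$,
$$\theta \text{ solves } c_3 \iff \theta^* \text{ solves } c_1. \tag{1}$$

We begin with domain propagation [4, Theorem 3], which shows the shape of the argument.

**THEOREM 1** *For $c_1,c_2,c_3$ as in Definition 1 and every domain $D$,*
$$dsolv(c_1\wedge c_2,D)\sqsupseteq dsolv(c_3\wedge c_2,D).$$

**Proof:** Let $E$ be the right hand side, and assume $E\ne\bot$. By Lemma 1 it suffices to show that $E$ is domain consistent with $c_1$. Consistency with $c_2$ says that $f(E(x_k))=E(x_j)$, so $\theta\in E$ implies $\theta^*\in E$. By (1), the map $\theta\mapsto\theta^*$ therefore takes domain supports for $c_3$ to domain supports for $c_1$. This covers every variable other than $x_j$. A value $v$ of $x_j$ is covered by starting from a support of $x_k=f^{-1}(v)$. ■

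The main theorem [4, Theorem 5] needs just one more observation: bounds consistency with $c_2$ matches up two entire real intervals.

**THEOREM 2** *For $c_1,c_2,c_3$ as in Definition 1 and every domain $D$,*
$$bsolv(c_1\wedge c_2,D)\sqsupseteq bsolv(c_3\wedge c_2,D).$$

**Proof:** Let $E$ be the right hand side, and assume $E\ne\bot$. By Lemma 1, $E$ is bounds consistent with $c_2$ and $c_3$, and it suffices to show that it is bounds consistent with $c_1$.

Let $J$ and $K$ be the intervals of $x_j$ and $x_k$ in $box(E)$. Consistency with $c_2$ says that $f$ sends the endpoints of $K$ into $J$, and $f^{-1}$ sends the endpoints of $J$ into $K$. Both maps are affine, so $f(K)\subseteq J$ and $f^{-1}(J)\subseteq K$. Thus $f$ maps $K$ onto $J$, endpoints to endpoints. In particular, $\theta\in box(E)$ implies $\theta^*\in box(E)$.

Let $v$ be a bound of $x_i$. If $i\ne j$, let $\theta$ be a real support of $x_i=v$ for $c_3$. If $i=j$, then $f^{-1}(v)$ is a bound of $x_k$, and we let $\theta$ be a real support of $x_k=f^{-1}(v)$ for $c_3$. In both cases $\theta^*$ lies in $box(E)$, gives $x_i$ the value $v$, and solves $c_1$ by (1). So it is a real support of $x_i=v$ for $c_1$. ■

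The proof never computes a bound, so signs and rounding do not enter. Nor does it matter whether $x_k$ cancels from $c_3$, because consistency supplies supports for all variables. Both proofs are unchanged if further constraints are conjoined to each side. We may therefore substitute throughout a system, one constraint at a time, as long as $c_2$ is kept.

It is essential in Theorem 2 that supports may be real.

**EXAMPLE 1** Let $c_1\equiv 2x_1+2x_3+x_4=3$ and $c_2\equiv 2x_1-x_2=0$. Substituting for $x_1$ gives, up to scaling, $c_3\equiv x_2+2x_3+x_4=3$. Let $x_2$ have domain $[0..2]$ and the other variables $[0..1]$.

Every bound has an *integer* support for $c_2$ and for $c_3$. For $c_3$ we can take $(x_2,x_3,x_4)=(0,1,1)$, $(2,0,1)$ and $(1,1,0)$. But $c_1$ has no integer solution with $x_4=0$, and the support constructed in the proof has $x_1=1/2$. So Theorem 2 fails for the stronger bounds($\mathcal Z$) consistency of [2], which requires supports to be integer points of the box. □

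Lemma 1 also shortens the analysis of when domain propagation can gain from substitution.

**THEOREM 3** *For $c_1,c_2,c_3$ as in Definition 1, we have $dsolv(c_1\wedge c_2,D)=dsolv(c_3\wedge c_2,D)$ for all $D$ if and only if one of the following holds:*

*(a) $a_j=0$ or $a_k=0$;*

*(b) $vars(c_1)=\{x_j,x_k\}$,* op *is $\le$, and $a_jb_ja_kb_k>0$;*

*(c) $vars(c_1)=\{x_j,x_k\}$,* op *is $=$, and $|a_jb_k|\ne|b_ja_k|$;*

*(d) $dsolv(c_1\wedge c_2,D)=\bot$ for all $D$;*

*(e) every integer valuation that solves $c_2$ also solves $c_3$.*

**Proof:** This is given in the appendix. ■

In [4, Theorem 4], condition (e) reads $c_3\leftrightarrow true$. Taken literally, this is slightly too narrow.

**EXAMPLE 2** Let $c_1\equiv 2x_1+x_2\ne2$ and $c_2\equiv 2x_1-x_2=0$. Substituting for $x_1$ gives $c_3\equiv 4x_2\ne4$. This is not identically true, and none of (a)–(d) holds. But $c_2$ forces $x_2$ to be even, so our condition (e) holds, and substitution changes nothing for any domain. □

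## 4. Conclusion

Once a two variable equation is bounds consistent, its line runs from corner to corner of the rectangle spanned by its variables. A support for the substituted constraint can then be moved onto this line without leaving the box, and there the substituted and original constraints agree. This is all that is needed to show that substitution, with the equation retained, cannot weaken the standard bounds propagation rules for linear constraints.

## References

1. L. Bordeaux, G. Katsirelos, N. Narodytska, and M. Y. Vardi. The complexity of integer bound propagation. *Journal of Artificial Intelligence Research*, 40:657–676, 2011.
2. C. W. Choi, W. Harvey, J. H. M. Lee, and P. J. Stuckey. Finite domain bounds consistency revisited. arXiv:cs/0412021, 2004.
3. W. Harvey and P. J. Stuckey. Improving linear constraint propagation by changing constraint representation. *Constraints*, 8(2):173–207, 2003.
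4. W. Harvey and P. J. Stuckey. Improving propagation by changing constraint representation. Manuscript version of [3]. Our numbering and comparisons refer to this version; we have not checked them against [3].
5. C. Schulte and P. J. Stuckey. When do bounds and domain propagation lead to the same search space. In *Proceedings of PPDP 2001*, pages 115–126, 2001.
6. C. Schulte and G. Tack. View-based propagator derivation. arXiv:0908.2050, 2009.

## Appendix

Here "consistent" means domain consistent, and "support" means domain support. The witnesses below are simplified versions of constructions in the appendix of [4].

**Proof of Theorem 3:** Call a domain a *witness* if it is consistent with $c_1$ and $c_2$ but not with $c_3$. By Lemma 1 and Theorem 1, the two solver calls agree for all $D$ exactly when there is no witness.

There is no witness under (d). There is none under (e), since supports for $c_2$ are then supports for $c_3$. If $a_j=0$, then $c_3$ is a positive multiple of $c_1$, so again there is none. If $a_k=0$, take a support $\theta$ for $c_1$ in a domain consistent with $c_2$, and reset $x_k$ to $f^{-1}(\theta(x_j))$. The result lies in the domain and solves $c_1\wedge c_2$, hence $c_3$. As in Theorem 1, with $j$ and $k$ exchanged, this supports every value.

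Now suppose that (a), (d) and (e) all fail. We show that a witness exists exactly when (b) and (c) fail too.

Since (d) fails, $c_2$ has integer solutions. They have the form $(x_j,x_k)=(u+\beta t,\,w+\gamma t)$ for $t\in\mathbb Z$, where $\beta/\gamma=-b_k/b_j$. In a domain other than $\bot$ that is consistent with $c_2$, the values of $x_j$ and $x_k$ are given by one nonempty finite set $T$ of parameters. Put
$$p=a_j\beta,\qquad q=a_k\gamma,\qquad \delta=d-a_ju-a_kw,\qquad y=\sum_{i\ne j,k}a_ix_i.$$
Write $s\in T$ for the parameter of $x_j$ and $t\in T$ for that of $x_k$. The constraints become
$$c_1:\ ps+qt+y \text{ op } \delta,\qquad\qquad c_3:\ (p+q)t+y \text{ op } \delta.$$
Both $p$ and $q$ are nonzero, and by negating the parameter we may assume $p>0$. The coefficient condition in (b) then says $q<0$, and that in (c) says $p\ne|q|$. If $c_1$ has a third variable, we choose one, call it $z$, and call its coefficient $a$.

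**Disequations.** Since (e) fails, $(p+q)t+y=\delta$ has an integer solution, say with $t=t_0$. Fix the variables other than $x_j,x_k$ at this solution, and take $T=\{t_0,t_0+1\}$. For $c_1$, each value of $s$ excludes at most one value of $t$, and conversely. For $c_3$, $t_0$ has no support. So this is a witness.

**Inequalities.** There are three cases.

- *$q>0$.* Fix the variables other than $x_j,x_k$ at $0$. Take $T=\{\tau,-N\}$, where $(p+q)\tau>\delta$ and $N$ is large. For $c_1$, each value of $s$ or $t$ is supported by setting the other to $-N$. For $c_3$, $\tau$ has no support. So this is a witness.

- *$q<0$ and no third variable, which is (b).* In a domain consistent with $c_1$ and $c_2$, a support of $s=\max T$ gives $(p+q)\max T\le\delta$. A support of $t=\min T$ gives $(p+q)\min T\le\delta$. Hence $c_3$ holds throughout $T$, and there is no witness.

- *$q<0$ and $z$ exists.* Fix the variables other than $x_j,x_k,z$ at $0$, and take $T=\{0,N\}$ with $N=|a|$. Give $z$ the domain $\{z_1,z_2\}$, where
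$$qN\le\delta-az_1<qN+N,\qquad pN\le\delta-az_2.$$
With $z=z_2$, $c_1$ holds for all $s,t\in T$. With $z=z_1$, it holds for $(s,t)=(0,N)$. But $(p+q)t\ge qN+N$ for both $t\in T$, so $z_1$ has no support for $c_3$. This is a witness.

**Equations.** Under (c), consistency with $c_1$ says that the sets $pT$ and $\delta-qT$ are equal. Comparing their diameters shows that $T$ is a single point, which then satisfies $c_3$. So there is no witness.

Suppose (c) fails. If $(p+q)t+y=\delta$ has no integer solution, then any domain other than $\bot$ that is consistent with $c_1$ and $c_2$ is a witness, and one exists because (d) fails. Otherwise take a solution, with $t=t_0$.

- *$z$ exists, with value $z_0$ in this solution.* Fix the variables other than $x_j,x_k,z$ at the solution. Take $T=\{t_0,t_0+a\}$, and give $z$ the domain $\{z_0,\,z_0-p,\,z_0-q,\,z_0-p-q\}$. The four pairs $(s,t)$ support these values for $c_1$. Only $z_0$ and $z_0-p-q$ have supports for $c_3$, and $z_0-p$ is neither of them. So this is a witness.

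- *No third variable.* Then $q=\pm p$. If $q=-p$, then $\delta=0$ and (e) holds, which we have excluded. So $q=p$, and we take $T=\{t_0-1,t_0+1\}$, fixing any other variables at $0$. Both pairs with $s\ne t$ solve $c_1$, while the only solution $t_0$ of $c_3$ lies outside $T$. This is a witness. ■
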